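# Memory–Sample Trade-offs in Decentralized Finite-Sum Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-sum optimization over a time-varying network of $m$ nodes. Each node holds $n\ge m$ functions, obtains one gradient of a uniformly random function per oracle call, and can store $M\le n$ vectors. We determine, up to logarithmic factors, how the number of calls needed by linear-span algorithms depends on $M$. For $L$-smooth components, the number of calls per node is $n+n\sqrt{L/(mM\mu)}$ in the strongly convex case and $n+nL\Delta/(\sqrt{mM}\,\varepsilon^2)$ in the nonconvex case. The lower bounds allow unlimited communication, and the matching methods use a near-optimal number of rounds. In particular, on one machine the rate of SAGA requires $\Omega(n)$ stored vectors, and with constant memory no method improves on full-gradient methods by more than a logarithm.

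## 1 Introduction

### 1.1 Decentralized optimization

We consider the problem
$$
\min_{x\in\mathbb R^d}F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\frac1n\sum_{j=1}^nf_{ij}(x).\tag{1}
$$
Node $i$ has access only to $f_{i1},\dots,f_{in}$, and the communication graph may change in every round. Metelev et al. (2024) gave variance-reduced methods for this setting, ADOM+VR for strongly convex problems and GT-PAGE for nonconvex ones, together with lower bounds.

### 1.2 Variance reduction

Variance-reduced methods form two families. SVRG, Katyusha and PAGE evaluate a sampled function at two points and store a constant number of vectors (Johnson and Zhang, 2013; Allen-Zhu, 2018; Li et al., 2021). SAGA and RPDG evaluate it once and keep a table of $n$ gradients (Defazio et al., 2014; Lan and Zhou, 2018). To our knowledge, it has not been shown that one of these two costs must be paid.

### 1.3 Variance reduction with bounded memory

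ADOM+VR and GT-PAGE belong to the first family. The nonconvex lower bound of Metelev et al., however, is argued for a weaker oracle, which hands each node one uniformly random component per step. Their algorithm class is defined through local memories $\mathcal H_i(k)$ of unrestricted dimension. These two choices suggest a question:

*Under that oracle, what is the complexity of (1) when $\dim\mathcal H_i(k)\le M$?*

Up to logarithms, the number of passes over the data turns out to be the usual optimal number for a sum of only $mM$ functions. Our contributions are the following.

- **Lower bounds.** We prove memory-dependent lower bounds in both cases (Theorems 5.1 and 5.2). When all smoothness constants coincide, their main terms exceed the known bounds by a factor of $\sqrt{n/M}$.
- **Strongly convex case.** Algorithm 1 matches the lower bound up to logarithms. It uses a partial gradient table whose replacement rule keeps the samples exactly independent.
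- **Nonconvex case.** Algorithm 2 matches the lower bound up to a factor of $\log^{3/2}n$. It estimates gradient differences from repeated labels at several time scales.

## 2 Related Work

On time-varying networks with condition number $\chi$, the worst-case numbers of rounds are of order $\chi\sqrt{L/\mu}\log(1/\varepsilon)$ (Kovalev et al., 2021) and $\chi L\Delta/\varepsilon^2$ (Huang and Yuan, 2022; Metelev et al., 2024).

Oracle lower bounds for finite sums are due to Woodworth and Srebro (2016) and Lan and Zhou (2018) in the convex case, and to Fang et al. (2018) and Peng et al. (2026) in the nonconvex case. None of them depends on memory. Arjevani et al. (2020) study oracles that hide the sampled index, whereas ours reveals it.

Several methods reduce the storage of SAGA, including k-SVRG (Raj and Stich, 2018), JacSketch (Gower et al., 2021) and SILAGE (Sokolov et al., 2026). They choose which components to evaluate, or evaluate a sample at two points. Memory lower bounds are known for linear regression (Sharan et al., 2019) and nonsmooth convex optimization (Marsden et al., 2022). Those results compare the number of stored bits with the dimension and do not concern finite sums.

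Tables 1 and 2 omit logarithms. “Comp.” is the number of oracle calls per node, and $\kappa_M$, $L_M$ are defined in (2).

**Table 1. Strongly convex case.**

| Method | One random gradient per call | Memory | Comp. | Comm. |
|---|---|---|---|---|
| ADOM+VR | no | $O(1)$ | $n+\sqrt{nL_s/\mu}$ | $\chi\sqrt{L/\mu}$ |
| RPDG ($m=1$) | yes | $O(n)$ | $n+\sqrt{nL_s/\mu}$ | none |
| Algorithm 1 | yes | $M$ | $n+n\sqrt{\kappa_M}$ | $\chi\sqrt{L/\mu}$ |
| Lower bound (Theorem 5.1) | yes | $M$ | $n+n\sqrt{\kappa_M}$ | unlimited |

**Table 2. Nonconvex case.** The GT-SAGA row (Xin et al., 2021) is for a static network, large $n$ and $L_s$-smooth components.

| Method | One random gradient per call | Memory | Comp. | Comm. |
|---|---|---|---|---|
| GT-PAGE | no | $O(1)$ | $n+\sqrt n\,\hat L\Delta/\varepsilon^2$ | $\chi L\Delta/\varepsilon^2$ |
| GT-SAGA | yes | $O(n)$ | $n+n^{2/3}m^{-1/3}L_s\Delta/\varepsilon^2$ | as Comp. |
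| Algorithm 2 | yes | $M$ | $n+nL_M\Delta/\varepsilon^2$ | $\chi L\Delta/\varepsilon^2$ |
| Lower bound (Theorem 5.2) | yes | $M$ | $n+nL_M\Delta/\varepsilon^2$ | unlimited |

**Remark 2.1.** For large $m$ and $M=n$, our upper bound is below the per-node lower bound $\sqrt n\,\hat L\Delta/\varepsilon^2$ stated by Metelev et al. So is the rate of DEAREST (Luo and Ye, 2022). The argument for that lower bound charges $n$ steps per new coordinate, although about $m/3$ nodes sample in parallel. It should therefore be read for bounded $m$, and we do not use it.

## 3 Notation and Assumptions

Throughout, $n\ge2$ and $1\le M\le n$. All nodes start at $0$. For a stacked vector $x=(x_1,\dots,x_m)$ we write $\bar x$ for its mean, $\tilde x=(x_i-\bar x)_i$ for its disagreement, and $\|x\|^2=\frac1m\sum_i\|x_i\|^2$. We put $\zeta^2=\frac1m\sum_i\|\nabla F_i(0)\|^2$.

**Assumption 3.1.** Every $F_i$ is $L$-smooth.

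**Assumption 3.2 (strongly convex case).** Every $f_{ij}$ is convex and $L_s$-smooth, where $L\le L_s\le nL$. Every $F_i$ is $\mu$-strongly convex. The minimizer is $x^*\ne0$.

**Assumption 3.3 (nonconvex case).** We have $F(0)-\inf F\le\Delta$ and, for some $L\le\hat L\le\sqrt nL$ and all $i,x,y$,
$$
\frac1n\sum_j\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|^2\le\hat L^2\|x-y\|^2.
$$

**Assumption 3.4.** Communication round $k$ has a gossip matrix $W(k)$, fixed in advance and supported on the diagonal and the current edges. It satisfies $W(k)\mathbf 1=W(k)^\top\mathbf 1=0$ and $\|a-W(k)a\|^2\le(1-1/\chi)\|a\|^2$ for $a\perp\mathbf 1$.

**Assumption 3.5.** In a computational step, every node $i$ receives a fresh independent label $J$, uniform on $\{1,\dots,n\}$, and the gradient of $f_{iJ}$ at one point.

A random point $x$ is an *$\varepsilon$-solution* if $\mathbb E\|x-x^*\|^2\le\varepsilon\|x^*\|^2$ in the strongly convex case, or $\mathbb E\|\nabla F(x)\|^2\le\varepsilon^2$ in the nonconvex case. We write $K$ for the expected number of computational steps. The bounds are stated through
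$$
\kappa_M=\frac1\mu\min\Big\{L,\frac{L_s}{mM}\Big\},\qquad L_M=\min\Big\{L,\frac{\hat L}{\sqrt{mM}}\Big\}.\tag{2}
$$

## 4 Algorithms

In this section $m\le n$. Both methods reserve $s=\lfloor M/2\rfloor$ vectors for component gradients, and both choose each query point before seeing its label. They share two routines.

**Pass.** Each node queries a fixed point and adds a gradient to a running sum when its label first appears. The pass ends when every node has seen every label, so it yields exact local gradients. It lasts more than $k$ steps with probability at most $mne^{-k/n}$. Its expected length is therefore $O(n\log n)$.

**Mixing.** The operator $\mathrm{Mix}_\rho$ applies $\lceil2\chi\ln(1/\rho)\rceil$ consecutive matrices $I-W(k)$. It preserves the mean and multiplies the norm of the disagreement by at most $\rho$.

### 4.1 Strongly Convex Case

We combine a version of loopless Katyusha (Kovalev et al., 2020) with a partial table.

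**Partial table.** Node $i$ stores $\nabla f_{ij}(w_i)$ for $j$ in a uniformly random set $\mathcal S_i$ of $s$ labels. A *probe* at $x_i$ consists of two calls.

1. Query $x_i$ and receive a label $J$. If $J\in\mathcal S_i$, the probe *hits* $J$ and yields $\nabla f_{iJ}(x_i)-\nabla f_{iJ}(w_i)$. Otherwise it *misses*.
2. Query $w_i$ and receive a label $J'$. If the probe hit and $J'\notin\mathcal S_i$, replace entry $J$ of the table by entry $J'$.

From $r$ probes the node forms
$$
g_i=\nabla F_i(w_i)+\frac n{rs}\sum_{\text{hits }j}\big(\nabla f_{ij}(x_i)-\nabla f_{ij}(w_i)\big).\tag{3}
$$
A *refresh* draws new sets $\mathcal S_i$ and runs a pass at the points $w_i$. This computes $\nabla F_i(w_i)$ and fills the tables.

**Algorithm 1.** Set
$$
\tau=\frac14\sqrt{\frac\mu L},\quad \eta=\frac1{2L\tau},\quad p=\min\Big\{\frac12,\max\Big\{\tau,\sqrt{\frac{L_s}{msL}}\Big\}\Big\},\quad r=\lceil np\rceil.
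$$
Start from $y^0=z^0=w^0=0$ and refresh. For $t=0,\dots,N-1$:

1. Set $x^t=\tau z^t+pw^t+(1-\tau-p)y^t$.
2. If $4L_s\le msL$, form $g^t$ by (3). Otherwise compute $g_i^t=\nabla F_i(x_i^t)$ by a pass.
3. Set $z^{t+1}=\mathrm{Mix}_\rho\big((z^t+\eta\mu x^t-\eta g^t)/(1+\eta\mu)\big)$.
4. Set $y^{t+1}=\tau z^{t+1}+pw^t+(1-\tau-p)y^t$.
5. With probability $p$, using a shared coin, set $w^{t+1}=y^t$ and refresh. Otherwise set $w^{t+1}=w^t$.

Output $z_i^N$ for a uniformly random $i$.

**Theorem 4.1.** *Let Assumptions 3.1, 3.2, 3.4 and 3.5 hold, with $M\ge12$ and $\varepsilon\le1/2$. With $N$ and $\rho$ as in Appendix A, Algorithm 1 stores at most $M$ vectors per node and returns an $\varepsilon$-solution with*
$$
K=O\Big(n\big(1+\sqrt{\kappa_M}\big)\log n\,\log\frac L{\mu\varepsilon}\Big).
$$
*The number of rounds is*
$$
O\Big(\chi\sqrt{\frac L\mu}\,\log\frac L{\mu\varepsilon}\,\log\frac{nL_s+\zeta/\|x^*\|}{\mu\varepsilon}\Big).
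$$

### 4.2 Nonconvex Case

We keep the gradient tracking of GT-PAGE and replace its estimator.

**Differences from repeated labels.** Node $i$ queries $w$ a total of $a\le s$ times and stores the answers, whose labels are $I_1,\dots,I_a$. It then queries $x$ a total of $b\le n$ times, with labels $J_1,\dots,J_b$, and accumulates
$$
\mathrm{Diff}_i(x,w;a,b)=\frac n{ab}\sum_{k,l:\ I_k=J_l}\big(\nabla f_{iJ_l}(x)-\nabla f_{iI_k}(w)\big).
$$
This is a vector version of the bipartite collision statistic used in distribution testing (Diakonikolas et al., 2019).

**Nested reference points.** We use this estimate at dyadic lags, following the idea of nested variance reduction (Zhou et al., 2020). Let $\ell(t)$ be the largest power of two dividing $t$.

**Algorithm 2.** Let $Q\ge0$ be the largest integer with $3Q4^Q\hat L^2\le msL^2$. Set $\eta=1/(4L)$ and $\rho=1/(16\sqrt m)$. Start from $x^0=0$, compute $y_i^0=\nabla F_i(0)$ by a pass, and set $v^0=\mathrm{Mix}_{\varepsilon/(\varepsilon+\zeta)}(y^0)$. For $t=1,\dots,N$:

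1. Set $x^t=\mathrm{Mix}_\rho(x^{t-1}-\eta v^{t-1})$.
2. If $2^Q$ divides $t$, compute $y_i^t=\nabla F_i(x_i^t)$ by a pass. Otherwise, with $\ell=\ell(t)$, set
$$
y_i^t=y_i^{t-\ell}+\mathrm{Diff}_i\big(x_i^t,x_i^{t-\ell};\lceil s\ell/2^Q\rceil,\lceil n\ell/2^Q\rceil\big).
$$
3. Set $v^t=\mathrm{Mix}_\rho(v^{t-1}+y^t-y^{t-1})$.

Output $x_i^t$ for uniformly random $i$ and $t\in\{0,\dots,N-1\}$.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.3–3.5 hold, with $M\ge12+2\log_2(mM)$ and $\varepsilon^2\le L\Delta$. With $N=\lceil16L\Delta/\varepsilon^2\rceil+8$, Algorithm 2 stores at most $M$ vectors per node and returns an $\varepsilon$-solution with*
$$
K=O\Big(n\log n+n\log^{3/2}n\cdot\frac{L_M\Delta}{\varepsilon^2}\Big).
$$
*The number of rounds is $O\big(\chi\log(2m)\,L\Delta/\varepsilon^2+\chi\log(2+\zeta/\varepsilon)\big)$.*

The proofs are in Appendices A and C.1.

## 5 Lower Bounds

We add large linear terms to the components, chosen to sum to zero at each node. They change neither the functions $F_i$ nor any smoothness constant, and a two-point oracle would cancel them at once. With one gradient per sample, a stored vector can be used only after these terms have been cancelled. We show that, whatever linear combinations the nodes keep, only $O(mM)$ of the calls made during $n/2$ consecutive steps become usable within those steps, in expectation.

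### 5.1 First-order Decentralized Algorithms with Bounded Memory

An *algorithm with memory $M$* maintains subspaces $\mathcal H_i\subseteq\mathbb R^d$ of dimension at most $M$, initially $\{0\}$. It takes steps of two kinds.

1. In a computational step, node $i$ sees its label $J_i$, picks $x_i\in\mathcal H_i$, and replaces $\mathcal H_i$ by a subspace of $\mathcal H_i+\operatorname{span}\{\nabla f_{iJ_i}(x_i)\}$.
2. In a communication step, node $i$ replaces $\mathcal H_i$ by a subspace of the sum of its own memory and those of its neighbors.

The output lies in $\sum_i\mathcal H_i$. All choices may depend on the instance, on all labels drawn so far and on independent randomness. Scalars and lists of labels are free. This is the class of Metelev et al., restricted to primal gradients, with the oracle of Assumption 3.5 and a bound on the dimension. It contains Algorithms 1 and 2.

The results below hold for every $m\ge1$ and every network.

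### 5.2 Strongly Convex Case

**Theorem 5.1.** *Let $6\mu\le L\le L_s\le nL$ and $\varepsilon\le1/256$. There is a problem satisfying Assumptions 3.1 and 3.2 on which every algorithm with memory $M$ that returns an $\varepsilon$-solution has*
$$
K=\Omega\Big(n+n\sqrt{\kappa_M}\,\log\frac1\varepsilon\Big).
$$

The proof is in Appendix B.

### 5.3 Nonconvex Case

**Theorem 5.2.** *Let $L\le\hat L\le\sqrt nL$ and $\varepsilon^2\le L\Delta/2$. There is a problem satisfying Assumptions 3.1 and 3.3, with every component $\hat L$-smooth, on which every algorithm with memory $M$ that returns an $\varepsilon$-solution has*
$$
K=\Omega\Big(n+\frac{nL_M\Delta}{\varepsilon^2}\Big).
$$

The proof is in Appendix C.2. Substituting parameters gives the following.

**Corollary 5.3.** *For $m=1$ and $L=L_s=n\mu$, the SAGA rate $O(n\log(1/\varepsilon))$ requires $M=\Omega(n)$. For $L=\hat L$ and $L\Delta/\varepsilon^2\ge2\sqrt n$, the GT-PAGE rate $O(\sqrt nL\Delta/\varepsilon^2)$ requires $mM=\Omega(n)$.*

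**Remark 5.4.** The lower bounds count stored vectors of linear-span algorithms. We do not prove them for arbitrary algorithms with a budget of bits. The hard instances have large gradient variance, which the assumptions permit. The logarithmic gaps between the upper and lower bounds remain open.

# Supplementary Material

## A Proof of Theorem 4.1

The *outcome* of a probe is the label that it hits, or the symbol “miss”. The iterates depend only on the outcomes and the shared coins.

**Lemma A.1.** *The outcomes are independent. Each equals any given label with probability $s/n^2$.*

*Proof.* Suppose that $\mathcal S_i$ is uniform given the earlier outcomes and coins. Fix a label $j$ and a set $A$ of $s$ labels. Consider the event that the probe hits $j$ and the new set is $A$.

If $j\in A$, this event means $\mathcal S_i=A$, $J=j$ and $J'\in A$. If $j\notin A$, it means $J=j$, $J'\in A$ and $\mathcal S_i=(A\setminus\{J'\})\cup\{j\}$. In both cases its probability is $\binom ns^{-1}s/n^2$. A miss with new set $A$ has probability $\binom ns^{-1}(1-s/n)$.

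So the new set is uniform and independent of the outcome. Different nodes use independent labels, and induction completes the proof. ∎

Write $\mathrm D_F(w,x)=F(w)-F(x)-\langle\nabla F(x),w-x\rangle$ and $F^*=F(x^*)$. Decompose
$$
\bar g=\nabla F(\bar x)+\xi+\beta,
$$
where $\nabla F(\bar x)+\xi$ is the mean estimator evaluated with the same outcomes at the common points $\bar x,\bar w$.

Convexity and smoothness give $\|\nabla f_{ij}(x)-\nabla f_{ij}(w)\|^2\le2L_s\mathrm D_{f_{ij}}(w,x)$. By Lemma A.1, conditionally on the earlier outcomes and coins,
$$
\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\frac{2nL_s}{mrs}\mathrm D_F(\bar w,\bar x)\le2pL\,\mathrm D_F(\bar w,\bar x).\tag{4}
$$
The last step uses $rp\ge np^2\ge nL_s/(msL)$. If step 2 uses a pass, then $\xi=0$ and the final bound holds trivially. In both cases the Lipschitz continuity of the gradients gives
$$
\|\beta\|\le2nL_s(\|\tilde x\|+\|\tilde w\|),\qquad\|g\|\le\zeta+2nL_s(\|x\|+\|w\|).\tag{5}
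$$

**Lemma A.2.** *Let $B=1+\tau/(2p)$ and*
$$
\Phi^t=F(\bar y^t)-F^*+B\big(F(\bar w^t)-F^*\big)+\frac{\mu(1+4\tau)}{16}\|\bar z^t-x^*\|^2.
$$
*Then $\mathbb E\Phi^{t+1}\le(1-\tau/3)\mathbb E\Phi^t+(\tau/\mu)\mathbb E\|\beta^t\|^2$.*

*Proof.* We drop bars and time indices and condition on the earlier outcomes and coins. The point $z^+$ minimizes $\langle g,\cdot\rangle+\frac\mu2\|\cdot-x\|^2+\frac1{2\eta}\|\cdot-z\|^2$. Hence
$$
\langle g,z^+-x^*\rangle\le\frac\mu2\|x-x^*\|^2+\frac{\|z-x^*\|^2-(1+\eta\mu)\|z^+-x^*\|^2-\|z^+-z\|^2}{2\eta}.
$$
Since $y^+=x+\tau(z^+-z)$, smoothness gives
$$
F(y^+)\le F(x)+\tau\langle\nabla F(x),x^*-z\rangle+\tau\langle g-\xi-\beta,z^+-x^*\rangle+\frac\tau{4\eta}\|z^+-z\|^2.
$$
By $\mathbb E\xi=0$ and Young's inequality,
$$
-\mathbb E\langle\xi,z^+-x^*\rangle\le\eta\,\mathbb E\|\xi\|^2+\frac{\mathbb E\|z^+-z\|^2}{4\eta},\qquad-\langle\beta,z^+-x^*\rangle\le\frac{\|\beta\|^2}\mu+\frac\mu4\|z^+-x^*\|^2.
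$$
Combine these bounds with (4) and $\tau/(2\eta)=\mu/16$:
$$
\begin{aligned}
\mathbb E\Big[F(y^+)+\frac{\mu(1+4\tau)}{16}\|z^+-x^*\|^2\Big]\le{}&F(x)+\tau\langle\nabla F(x),x^*-z\rangle+\frac{\tau\mu}2\|x-x^*\|^2+p\,\mathrm D_F(w,x)\\
&+\frac\mu{16}\|z-x^*\|^2+\frac\tau\mu\mathbb E\|\beta\|^2.
\end{aligned}
$$
We have $\tau(x^*-z)=\tau(x^*-x)+p(w-x)+(1-\tau-p)(y-x)$. By strong convexity, the first line on the right is thus at most $\tau F^*+pF(w)+(1-\tau-p)F(y)$.

Subtract $F^*$ and add $B\,\mathbb E[F(w^+)-F^*]$. The coefficient of $F(y)-F^*$ becomes $1-\tau/2$. That of $F(w)-F^*$ becomes $B-\tau/2\le B(1-\tau/3)$, because $B\le3/2$. Finally, $(1+4\tau)^{-1}\le1-\tau/3$. ∎

*Proof of Theorem 4.1.* Put $D=\|x^*\|$ and
$$
N=\Big\lceil\frac3\tau\ln\frac{64L}{\mu\varepsilon}\Big\rceil,\qquad d_0=\frac{\mu\sqrt\varepsilon D}{64nL_s},\qquad\rho=\frac{d_0}{2\zeta/\mu+72n(L_s/\mu)^{3/2}D}.
$$
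Setting $\rho$ requires only an upper bound on $\zeta/D$. Write $|a|=(\mathbb E\|a\|^2)^{1/2}$. We show by induction that $|\tilde z^t|\le d_0$.

Suppose this holds up to time $t$. The variables $x,y,w$ are formed from the variables $z$ by convex combinations and independent coin flips, so they satisfy the same bound. Then (5) gives $|\beta^k|\le\mu\sqrt\varepsilon D/16$ for $k\le t$. Since $\Phi^0\le2LD^2$, Lemma A.2 yields
$$
|\bar z^k-x^*|^2\le\frac{32L}\mu(1-\tau/3)^kD^2+\frac{\varepsilon D^2}4,\qquad k\le t+1.\tag{6}
$$
Hence $|z^k|,|x^k|,|w^k|\le8\sqrt{L/\mu}\,D$ for $k\le t$. By (5) and $\eta\le2/\mu$, the argument of $\mathrm{Mix}_\rho$ in step 3 has $|\cdot|$-norm at most $d_0/\rho$. This closes the induction.

At time $N$, (6) gives $|\bar z^N-x^*|^2+|\tilde z^N|^2\le\varepsilon D^2$, as required.

Since $m,s\le n$, we have $np\ge1$. An iteration therefore takes $O(np\log n)$ computational steps in expectation. Moreover, $p/\tau=O(1+\sqrt{\kappa_M})$, which gives the bound on $K$. Each iteration uses $O(\chi\log(1/\rho))$ rounds. A node stores its table, the vectors $x_i,y_i,z_i,w_i,\nabla F_i(w_i)$ and one running sum, for a total of $s+6\le M$. ∎

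## B Proof of Theorem 5.1

### B.1 The masking lemma

Write points as $x=(y,z)$ with $z\in\mathbb R^{mn}$. Let $e_{ij}$ be the standard basis of $\mathbb R^{mn}$, and put $\mathbf 1_i=\sum_je_{ij}$ and $\nu_{ij}=e_{ij}-\mathbf 1_i/n$. Consider functions whose gradients have the form
$$
\nabla f^0_{ij}(x)=\gamma_{ij}(x)\,x+(v_{ij}(x),0),\qquad\|v_{ij}(x)\|\le G,\qquad v_{ij}(x)=0\ \text{ for }\|x\|\ge R,\tag{7}
$$
where $\gamma_{ij}(x)$ is a scalar. Given $\delta>0$, define the *masked* components
$$
f_{ij}(x)=f^0_{ij}(x)+\Lambda\langle\nu_{ij},z\rangle,\qquad\Lambda=mnGR/\delta.\tag{8}
$$
Since $\sum_j\nu_{ij}=0$, masking does not change any $F_i$.

Let $\mathcal H^k$ be the sum of all local memories just after computational step $k$. Its dimension is at most $mM$, and communication cannot enlarge it. An algorithm that has stopped is continued with its memory unchanged. We use the following terms.

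- The *signal* of a call is its vector $v_{ij}(x)$.
- A coordinate of $y$ is *exposed* once it has been nonzero in some signal. An unexposed coordinate vanishes on $\mathcal H^k$.
- A coordinate is *found* once some $\mathcal H^k$ has contained a point of norm at most $R$ at which it exceeds $\delta$ in absolute value.
- The computational steps are divided into consecutive *windows* of $n_0=\lfloor n/2\rfloor$ steps.

**Lemma B.1.** *In every window one can mark a set of calls, of expected size at most $8mM$, with the following property. If a coordinate is unexposed at the start of the window and is first found at its step $l$, then it is nonzero in the signal of a marked call made at a step $k\le l$.*

*Proof.* Number the steps of the window $1,\dots,n_0$. For the call of node $i$ at step $k$, let $v_{k,i}$ be its signal and let $\pi(k,i)$ be the pair formed by $i$ and the label drawn. Let $U_k$ be the set of pairs that are not drawn in steps $k,\dots,n_0$. Put
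$$
Z_k=\{z:(y,z)\in\mathcal H^k\text{ for some }y\}+\operatorname{span}\{\mathbf 1_1,\dots,\mathbf 1_m\}.
$$
Then $\dim Z_k\le2mM$. Call $(k,i)$ *useful* if some $\sigma\in Z_{k-1}$ satisfies
$$
|\sigma_{\pi(k,i)}|>\|\sigma_{U_k}\|,
$$
where $\sigma_U$ is the restriction of $\sigma$ to $U$. Mark a call if it is useful, or if the next call in the window with the same pair is useful. There are at most twice as many marked calls as useful ones.

*Step 1: few calls are useful.* We adapt the leverage-score argument of Cohen et al. (2015). Condition on everything before step $k$, which fixes $Z_{k-1}$. For a set $V$ of pairs and $e\in V$, define
$$
\lambda_V(e)=\max\{\sigma_e^2:\sigma\in Z_{k-1},\ \|\sigma_V\|\le1\}.
$$
These numbers are the diagonal entries of the orthogonal projection onto the restriction of $Z_{k-1}$ to $V$. They therefore sum to at most $2mM$. Enlarging $V$ cannot increase them.

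Fix $i$. Let $V=U_k\cup\{\pi(k,i)\}$, and let $U_{k,i}$ be the part of $U_k$ at node $i$, so that $|U_{k,i}|\ge n/2$. The law of the labels in steps $k,\dots,n_0$ is invariant under permuting the labels of node $i$. Given $V$, the pair $\pi(k,i)$ is thus uniform among the pairs of $V$ at node $i$. Consequently,
$$
\mathbb E\,\lambda_V(\pi(k,i))=\mathbb E\frac1{|U_{k,i}|}\sum_{e\in U_{k,i}}\lambda_V(e)\le\frac2n\,\mathbb E\sum_{e\in U_{k,i}}\lambda_{U_k}(e).
$$
The right-hand sides sum over $i$ to at most $4mM/n$. A useful call has $\lambda_V(\pi(k,i))>1/2$. So step $k$ has at most $8mM/n$ useful calls in expectation, and the window has at most $4mM$.

*Step 2: unmarked calls have small coefficients.* Take $x=(y,z)\in\mathcal H^l$ with $\|x\|\le R$. The query points of step $k$ lie in $\mathcal H^{k-1}$. By (7) and (8), we can work backwards from $x^l=x$ to obtain $x^k\in\mathcal H^k$ and scalars $\alpha_{k,i}$ with
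$$
x^k=x^{k-1}+\sum_i\alpha_{k,i}\,\big(v_{k,i},\Lambda\nu_{\pi(k,i)}\big).
$$
Define
$$
\sigma^k=\frac z\Lambda-\sum_{k<r\le l}\sum_i\alpha_{r,i}\,e_{\pi(r,i)}.
$$
This vector differs from the $z$-part of $x^k/\Lambda$ by a combination of the $\mathbf 1_i$. Hence $\sigma^k\in Z_k$. Also, $\sigma^{k-1}$ agrees with $z/\Lambda$ on $U_k$. For every call $(k,i)$ with $k\le l$ that is not useful, we conclude that
$$
|\sigma^{k-1}_{\pi(k,i)}|\le R/\Lambda.\tag{9}
$$

Now let $(k,i)$ be unmarked, with $k\le l$, and put $e=\pi(k,i)$. Then $\alpha_{k,i}=\sigma_e^k-\sigma_e^{k-1}$, and (9) bounds the second term. If $e$ is next drawn at a step $k'\le l$, then $\sigma^k_e=\sigma_e^{k'-1}$ and (9) applies again. Otherwise $\sigma_e^k=z_e/\Lambda$. In both cases $|\alpha_{k,i}|\le2R/\Lambda$.

The window has at most $mn/2$ calls. The unmarked ones thus contribute at most $mnGR/\Lambda=\delta$ to any coordinate of $y$. A coordinate unexposed at the start vanishes on $x^0$, so it can exceed $\delta$ in absolute value only through a marked call. ∎

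### B.2 Auxiliary facts

Call a point *bad* if its squared error is at least four times the target in the definition of an $\varepsilon$-solution. An $\varepsilon$-solution is bad with probability at most $1/4$.

**Lemma B.2.** *In the setting of Theorem 5.1 or 5.2, there is an instance with $K\ge n/8$. Suppose also that $T_0\ge72$ and that, on some instance and for every $w$, all points held during the first $w$ windows are bad with probability at least $1-18w/T_0$. Then $K=\Omega(nT_0)$ on that instance.*

*Proof.* For the first claim, take $f_{ij}=\frac L2\|x\|^2$ and add $-mnL\langle x^*,x\rangle$ to $f_{11}$. In the nonconvex case choose $\frac L2\|x^*\|^2=\Delta$. The origin is bad, and all memories stay $\{0\}$ until $f_{11}$ is drawn. It is drawn within $\lfloor n/4\rfloor$ steps with probability at most $1/4$. So the algorithm must run longer with probability at least $1/2$.

For the second claim, take $w=\lfloor T_0/72\rfloor$. In the same way, the algorithm must take more than $wn_0$ steps with probability at least $1/2$. ∎

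Both hard instances have $P\le mn$ *types* of components. List the pairs $(i,j)$ lexicographically and assign the types $c(i,j)\in\{1,\dots,P\}$ cyclically. If type $c$ occurs $n_c$ times, give each of its pairs the weight $\omega_{ij}=mn/(Pn_c)\le2$. Then every type has total weight $1/P$ in $F$. Its total weight $\varpi_{ic}$ in $F_i$ satisfies
$$
\varpi_{ic}\le2\Big(\frac1P+\frac1n\Big),\qquad\sum_c\varpi_{ic}\le2.\tag{10}
$$
We also fix a nonincreasing $C^2$ function $\theta$ with $\theta=1$ on $(-\infty,1]$, $\theta=0$ on $[2,\infty)$ and $|\theta'|\le2$.

### B.3 The hard instance

We use parallel chains as in Lan and Zhou (2018), with flat regions as in Woodworth and Srebro (2016). Set
$$
P=\max\{mM,\lceil L_s/L\rceil\},\qquad\kappa=\frac{L_s}{64\mu P}\ge\frac{\kappa_M}{128},\qquad T_0=\Big\lfloor\frac{\sqrt\kappa}2\ln\frac1{16\varepsilon}\Big\rfloor.
$$
If $T_0<72$, the first claim of Lemma B.2 proves the theorem. Assume therefore that $T_0\ge72$.

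Let $T>T_0$ be a large integer, fixed below, and put $\delta=1/T$. Define $\phi$ by $\phi(0)=0$ and $\phi'(a)=\min\{(a-2\delta)_+,1\}$. For $y=(y_1,\dots,y_P)$ with $y_c\in\mathbb R^T$, and with the convention $y_{c,0}=1$, put
$$
h(y_c)=\frac{L_s}{32}\sum_{t=1}^T\phi(y_{c,t-1}-y_{c,t}),\qquad f^0_{ij}(x)=\mu\|x\|^2+\omega_{ij}\,\theta\Big(\frac{2\|x\|}R\Big)h(y_{c(i,j)}).
$$
The function $h$ is convex, Lipschitz and $(L_s/8)$-smooth. Thus (7) holds, and we mask the components by (8).

*Assumptions.* Since $h$ is Lipschitz, the terms of the Hessian that contain a derivative of $\theta$ are $O(1/R)$, uniformly in $x$, for fixed $T$. Take $R$ so large that their total norm is at most $\mu$. Then, almost everywhere,
$$
\mu I\preceq\nabla^2f_{ij}\preceq3\mu I+\frac{\omega_{ij}L_s}8\,\Pi_{c(i,j)},
$$
where $\Pi_c$ projects onto block $c$. Each component is therefore $\mu$-strongly convex and $L_s$-smooth. By (10), the smoothness constant of $F_i$ is at most $3\mu+\frac14(L_s/P+L_s/n)\le L$.

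*Progress.* Suppose that the coordinates of chain $c$ from position $t$ onward are not found. At a query point of norm at most $R$, the summands of $h(y_c)$ with index above $t$ then have zero derivative. A signal of type $c$ is thus supported on positions at most $t$ of chain $c$.

By induction, the found coordinates of each chain form a prefix, and at most one further coordinate of that chain is exposed. Each signal contains at most one coordinate that is not yet found. By Lemma B.1, a window finds at most $P+8mM\le9P$ coordinates in expectation. After $w$ windows, with probability at least $1-18w/T_0$, at most $PT_0/2$ coordinates have been found.

*Error.* Let $q\in(0,1)$ solve $q=\kappa(1-q)^2$. Then $\ln(1/q)\le(1-q)/\sqrt q=\kappa^{-1/2}$, so $q^{2T_0}\ge16\varepsilon$. Let $\hat x$ have $y_{c,t}=q^t$ and $z=0$, and take $R>2\|\hat x\|$. Near $\hat x$,
$$
\partial_{c,t}F=2\mu\big(y_{c,t}-\kappa\phi'(y_{c,t-1}-y_{c,t})+\kappa\phi'(y_{c,t}-y_{c,t+1})\big),
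$$
with the last term absent for $t=T$. Since $0\le a-\phi'(a)\le2\delta$ on $[0,1]$, strong convexity gives
$$
\|x^*-\hat x\|\le\|\nabla F(\hat x)\|/\mu\le2\kappa\sqrt P\,\big(2T^{-1/2}+q^T\big).
$$

If at most $PT_0/2$ coordinates have been found, at least $P/2$ chains have none found beyond position $T_0$. Every held point with $\|x\|\le R$ then satisfies
$$
\|x-\hat x\|\ge\sqrt{P/2}\,\Big[\Big(\sum_{t=T_0+1}^Tq^{2t}\Big)^{1/2}-T^{-1/2}\Big].
$$
The resulting lower bound on $\|x-x^*\|^2/\|x^*\|^2$ does not depend on $R$ and tends to $q^{2T_0}/2\ge8\varepsilon$ as $T\to\infty$. Fix $T$ so that it is at least $4\varepsilon$. Then fix $R$ large enough for the requirements above and for $R\ge2\|x^*\|$, which makes all points with $\|x\|>R$ bad as well. Lemma B.2 completes the proof. ∎

## C Proofs for the Nonconvex Case

### C.1 Proof of Theorem 4.2

For a random sequence $a$, put $\|a\|_N^2=\sum_{t=0}^{N-1}\mathbb E\|a^t\|^2$. Write $\mathrm da^t=a^t-a^{t-1}$, with $\mathrm da^0=0$. Let $e_i^t=y_i^t-\nabla F_i(x_i^t)$.

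**Lemma C.1.** *We have $\|e\|_N\le\sqrt m\,L\|\mathrm dx\|_N$ and $\|\bar e\|_N\le L\|\mathrm dx\|_N$.*

*Proof.* Let $d_j=\nabla f_{ij}(x)-\nabla f_{ij}(w)$ and $\sigma^2=\frac1n\sum_j\|d_j\|^2$. The estimate $\mathrm{Diff}_i$ is the average of the $ab$ terms $n\mathbf 1\{I_k=J_l\}d_{I_k}$. Each has mean $\nabla F_i(x)-\nabla F_i(w)$ and second moment $n\sigma^2$. Two terms sharing one draw have covariance at most $\sigma^2$, and terms sharing no draw are independent. The variance is therefore at most
$$
\frac{n+a+b}{ab}\,\sigma^2\le\frac{3n}{ab}\hat L^2\|x-w\|^2.
$$
Hence the new error $\xi_i^t$, made at a time $t$ not divisible by $2^Q$, satisfies
$$
\mathbb E\|\xi_i^t\|^2\le\frac{3\cdot4^Q\hat L^2}{s\,\ell(t)}\sum_{t-\ell(t)<k\le t}\mathbb E\|\mathrm dx_i^k\|^2.
$$
These errors are conditionally centered and use fresh labels, so they are orthogonal across times and nodes. The error $\xi_i^t$ enters $e_i^k$ exactly when $t\le k<t+\ell(t)$. For each of the $Q$ possible values of $\ell(t)$, the intervals $(t-\ell(t),t]$ are disjoint. Thus
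$$
\|e\|_N^2\le\frac{3Q4^Q\hat L^2}s\|\mathrm dx\|_N^2\le mL^2\|\mathrm dx\|_N^2.
$$
Orthogonality across nodes gives $\|\bar e\|_N^2=\|e\|_N^2/m$. ∎

*Convergence.* Mixing preserves means, so $\bar v^t=\bar y^t$ and $\bar x^{t+1}=\bar x^t-\eta\bar v^t$. The updates and Lemma C.1 give
$$
\begin{aligned}
\|\mathrm dy\|_N&\le L\|\mathrm dx\|_N+2\|e\|_N\le3\sqrt m\,L\|\mathrm dx\|_N,\\
\|\tilde v\|_N&\le\varepsilon+\rho\big(\|\tilde v\|_N+\|\mathrm dy\|_N\big),\\
\|\tilde x\|_N&\le\rho\big(\|\tilde x\|_N+\eta\|\tilde v\|_N\big),\\
\|\mathrm dx\|_N&\le\eta\|\bar v\|_N+2\|\tilde x\|_N.
\end{aligned}
$$
The first three lines imply $L\|\tilde x\|_N\le\frac\varepsilon{16}+\frac L{32}\|\mathrm dx\|_N$. The fourth then gives $L\|\mathrm dx\|_N\le\frac4{15}\|\bar v\|_N+\frac2{15}\varepsilon$. In particular,
$$
L\|\mathrm dx\|_N+L\|\tilde x\|_N\le\tfrac13\|\bar v\|_N+\varepsilon.\tag{11}
$$
By Lemma C.1, the left side of (11) bounds $\|\bar v-\nabla F(\bar x)\|_N$. Smoothness gives
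$$
F(\bar x^{t+1})\le F(\bar x^t)-\frac\eta2\Big(\|\nabla F(\bar x^t)\|^2+\frac34\|\bar v^t\|^2-\|\bar v^t-\nabla F(\bar x^t)\|^2\Big).
$$
Summing and using (11), we obtain $\|\nabla F(\bar x)\|_N^2+\frac12\|\bar v\|_N^2\le8L\Delta+2\varepsilon^2$. A second use of (11) yields
$$
\sum_{t<N}\frac1m\sum_i\mathbb E\|\nabla F(x_i^t)\|^2\le2\|\nabla F(\bar x)\|_N^2+2L^2\|\tilde x\|_N^2\le16L\Delta+8\varepsilon^2\le N\varepsilon^2.
$$

*Cost.* We have $4^Q\le ms\le n^2$. A block of $2^Q$ iterations uses one pass and at most $Qn+2^{Q+1}$ further steps, so $O(n\log n)$ steps in expectation. The maximality of $Q$ gives $L/2^Q=O(L_M\sqrt{\log n})$. This proves the bound on $K$. The round count follows from the choice of $\rho$.

*Memory.* After iteration $t$, a node keeps $(x_i^k,y_i^k)$ for the at most $Q+1$ times $k$ obtained by rounding $t$ down to a multiple of $1,2,\dots,2^Q$. These include the reference point of iteration $t+1$. With the new pair, the vector $v_i$ and the stored gradients, the total is at most $s+2Q+5\le M$. ∎

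### C.2 Proof of Theorem 5.2

We use a gated chain in the style of Carmon et al. (2020). Each link is spread over many components, an idea used by Peng et al. (2026).

Set $P=\max\{mM,\lceil\hat L^2/L^2\rceil\}$, $u=P^{-1/2}(1,\dots,1)\in\mathbb R^P$ and $\delta=1/(4\sqrt P)$. Let $S$ be coordinatewise soft thresholding at $\delta$, so that $\|S(v)\|$ is the distance from $v$ to $[-\delta,\delta]^P$. For $a,v\in\mathbb R^P$, define
$$
\Gamma(v)=\theta(4\|v-u\|),\qquad\psi_a(v)=\langle a,v\rangle\,\theta(\|S(v)\|/8).
$$
Since $\|v\|\le\|S(v)\|+1/4$, we have $|\psi_a|\le17\|a\|$ and $\|\nabla\psi_a\|\le6\|a\|$. The gradient $\nabla\psi_a(v)$ is a linear combination of $a$ and $S(v)$.

Let $y=(y_1,\dots,y_T)$ consist of *levels* $y_t\in\mathbb R^P$, with the convention $y_0=u$. Put
$$
h_a(y)=-\sum_{t=1}^T\Gamma(y_{t-1})\big(17+\psi_a(y_t)\big),\qquad H_a(x)=\frac12\|x\|^2+\theta\Big(\frac{2\|x\|}R\Big)h_a(y).
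$$
Take $f^0_{ij}=H_a$ with $a=\omega_{ij}\sqrt P\,e_{c(i,j)}$. These functions satisfy (7), and we mask them by (8). Since $H_a$ is affine in $a$, we have $F=H_u$. By (10), $F_i=H_{a_i}$ with $\|a_i\|\le2\sqrt{1+P/n}$.

*Smoothness.* Let $\|a\|\le A$ with $A\ge1$. Each summand of $h_a$ has value, gradient and smoothness constant $O(A)$. Summands of equal parity use disjoint levels. Hence $|h_a|=O(AT)$, $\|\nabla h_a\|=O(A\sqrt T)$, and $h_a$ is $O(A)$-smooth.

The outer cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$. Take $R=C\sqrt T$ with a large absolute constant $C$. Then $H_a$ is $C_0A$-smooth for an absolute constant $C_0$, and $\|\nabla F(x)-x\|\le R/2-1$ everywhere. Also, $F(0)-\inf F\le34T$.

**Lemma C.2.** *If $\|x\|\ge R/2$ or $\|y_T-u\|>1/4$, then $\|\nabla F(x)\|\ge1/4$.*

*Proof.* The case $\|x\|\ge R/2$ follows from the choice of $R$. Otherwise the cutoff equals one near $x$. Let $t$ be the first level with $\|y_t-u\|>1/4$. Then $\Gamma(y_{t-1})=1$ and
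$$
\nabla_{y_t}F=y_t-\nabla\psi_u(y_t)-\big(17+\psi_u(y_{t+1})\big)\nabla\Gamma(y_t),
$$
with the last term absent for $t=T$. That term, including its sign, is a nonnegative multiple of $y_t-u$.

If $\|S(y_t)\|\le8$, then $\nabla\psi_u(y_t)=u$, and the norm is at least $\|y_t-u\|$. If $\|S(y_t)\|>8$, then $\|y_t\|>8$ and $\nabla\Gamma(y_t)=0$, so the norm is at least $2$. ∎

*Progress.* Call a level *open* once more than $P/2$ of its coordinates have been found. Suppose level $t$ is not open. At every held point of norm at most $R$,
$$
\|y_t-u\|^2\ge\frac P2\cdot\frac9{16P}>\frac14,
$$
so $\Gamma(y_t)$ and $\nabla\Gamma(y_t)$ vanish.

By induction, the open levels form a prefix, and all levels after the first non-open one are unexposed. On the first non-open level, a signal of type $c$ is supported on coordinate $c$ and on coordinates already found.

Consider a window. Apart from the first, every level that opens in it was unexposed at its start. By Lemma B.1, each such level accounts for more than $P/2$ marked calls, made while it was the first non-open level. The expected number of levels opened in a window is therefore at most $1+16mM/P\le17$. After $w$ windows, level $T$ is open with probability at most $17w/T$. If it is not open, Lemma C.2 gives $\|\nabla F\|\ge1/4$ at every held point.

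*Scaling.* Put
$$
\lambda=\frac{\hat L}{3C_0\sqrt P}=\Theta(L_M),\qquad b=\frac{8\varepsilon}\lambda,\qquad T=\Big\lfloor\frac\Delta{34\lambda b^2}\Big\rfloor=\Big\lfloor\frac{\lambda\Delta}{2176\,\varepsilon^2}\Big\rfloor.
$$
If $T<72$, the first claim of Lemma B.2 proves the theorem. Otherwise replace each $f_{ij}(x)$ by $\lambda b^2f_{ij}(x/b)$. Memories are subspaces, so the progress bound is unaffected.

Each component is now $\frac23\hat L$-smooth. Each $F_i$ has smoothness constant at most $\frac23\hat L\sqrt{1/P+1/n}\le L$, and the initial gap is at most $\Delta$. Until level $T$ opens, every held point satisfies $\|\nabla F\|\ge\lambda b/4=2\varepsilon$ and is bad. Lemma B.2 with $T_0=T$ gives $K=\Omega(n+nL_M\Delta/\varepsilon^2)$. ∎
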